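\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\def\E{\mathbb E}
\def\reals{\mathbb R}
\def\B{\mathcal B}
\def\G{\mathcal G}
\def\<{\langle}
\def\>{\rangle}
\def\e{\epsilon}
\def\tO{\widetilde O}
\newcommand{\ALG}{\textsc{TwoScale}}

\begin{document}
\title{The optimal number of Newton steps for training linear predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization, to accuracy $\e$, of an average of convex Lipschitz losses of a linear predictor of norm at most $R$. The number of examples and the dimension are arbitrary. The best known bound on the number of Newton-type steps for this problem was $\tO((R/\e)^{2/3})$. We give an algorithm that takes $\tO((R/\e)^{2/5})$ steps. It smooths the loss at two scales, and uses a reweighted Hessian of the coarse version to minimize the fine one. This Hessian may be estimated from $\tO((R/\e)^{6/5})$ examples. We prove that the exponent $2/5$ is optimal for deterministic algorithms, in an oracle model that covers Newton, interior point and reweighted least-squares methods. In the same model, separating all the examples of a dataset with margin $\gamma$ takes $\Omega(\gamma^{-2/3})$ steps. Applications include parallel training, logistic regression and support vector machines.
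\end{abstract}

\section{Introduction}

We study the training of a linear predictor on examples $(x_i,y_i)$, $i\le n$, with $x_i\in\reals^p$ and $\|x_i\|\le1$:
\begin{equation}\label{eq:problem}
\underset{\|w\|\le R}{\text{minimize}}\quad f(w):=\sum_{i=1}^n\pi_i\,\ell(\<x_i,w\>,y_i).
\end{equation}
Here $\|\cdot\|$ is the Euclidean norm, $\pi$ is a probability vector (usually uniform), and $\ell$ is convex and $1$-Lipschitz in its first argument. Support vector machines, logistic regression, quantile regression and robust regression all have this form. We seek a point within $\e$ of the optimal value, at a cost that depends only on
\[
\kappa:=R/\e .
\]
The notation $\tO$ hides logarithmic factors.

Batch algorithms for Eq.~\eqref{eq:problem} proceed in rounds. A round gives each example weights $c_i,c_i'$, computed from its label and its predictions so far, and forms
\begin{equation}\label{eq:moments}
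\sum_i\pi_ic_ix_i\qquad\text{and}\qquad\sum_i\pi_ic_i'x_ix_i^T .
\end{equation}
Gradient methods use only the first sum. Newton's method, interior point methods and iteratively reweighted least squares use both. The number of rounds governs the number of passes over the data, the number of synchronizations in a distributed system, and the parallel running time.

The subgradient method needs $O(\kappa^2)$ rounds. Smoothing followed by acceleration needs $O(\kappa)$ \cite{Nes05}. Higher-order methods lowered the exponent to $4/5$ for related problems \cite{Bul20}, and acceleration with a ball oracle, applied to a smoothed loss, gives $\tO(\kappa^{2/3})$ \cite{CJJ20}. The exponent $2/3$ is optimal for the ball oracle \cite{CJJ20}. It is also optimal for computing a maximum-margin classifier deterministically from matrix-vector products \cite{KS25,KOS26a}. To our knowledge it has been open whether $2/3$ is the true exponent for Eq.~\eqref{eq:problem}.

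The difficulty is that a loss smoothed at scale $\e$ has a Hessian that is informative only within distance $\e$. We therefore take second moments from a different function. It is smoothed at a much coarser scale, and its terms are reweighted according to the current residuals. Its Hessian varies slowly and can be estimated from a small sub-sample. A primal-dual iteration makes up for the mismatch between the two scales. Our results are as follows.

\begin{enumerate}
\item The resulting algorithm, \ALG, solves Eq.~\eqref{eq:problem} in $O(\kappa^{2/5}\log^4\kappa)$ rounds, for every convex Lipschitz loss and all $n$ and $p$.
\item For any $1\le N\le\kappa^{6/5}$, Hessians formed from $\tO(N)$ sampled examples give $\tO(\kappa/\sqrt N)$ rounds.
\item Every deterministic method built from the sums \eqref{eq:moments}, in the sense of Definition~\ref{def:model}, needs $\Omega(\kappa^{2/5})$ rounds. This holds even if it forms arbitrarily many sums per round and uses leverage scores.
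\item For the hinge and logistic losses we prove the lower bound $\min\{(R/\e)^{2/5},R^{2/3}\}$, up to a logarithm. Separating every example at margin $\gamma$ takes $\Omega(\gamma^{-2/3})$ rounds. Thus the improvement depends on the objective being an average.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:theory} states the upper and lower bounds, which Section~\ref{sec:examples} applies to two models. Section~\ref{sec:conclusion} discusses their limits. Proofs are in the appendices.

\subsection{Related Work}\label{sec:related}

The closest result is that of Carmon et al.~\cite{CJJ20}. They minimize functions whose Hessian is stable on small balls, and solve logistic regression to high accuracy with $\tO(R^{2/3})$ linear systems. Karmarkar, O'Carroll and Sidford solve the maximum-margin problem with $\tO(\gamma^{-2/3})$ matrix-vector products \cite{KOS26a}, and give efficient parallel algorithms with this query count \cite{KOS26b}. The matching lower bound is due to Kornowski and Shamir \cite{KS25}. Their oracle does not return second-moment matrices. Long and Servedio \cite{LS13} had earlier studied the parallel complexity of large-margin learning.

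For particular losses there are bounds that depend on the size of the data. Interior point methods take $\tO(\sqrt p)$ steps on linear programs \cite{LS14}. Width reduction takes $\tO(n^{1/3})$ steps for $\ell_1$ and $\ell_\infty$ regression at constant relative accuracy \cite{CKM11,EV19}. At the natural statistical size $n\asymp p\asymp\kappa^2$, neither improves on $\kappa^{2/3}$.

Our algorithm combines several known techniques. The outer loop is a proximal method of multipliers \cite{Roc76} with a Bregman distance \cite{Eck93}. The inner loop is a predictor-corrector primal-dual iteration, as in \cite{CT94}; see also \cite{CP16}. Charging damped steps to the distance they travel comes from \cite{MS13,CJJ20}. Each step is computed by iterating with a fixed Hessian estimate. The contraction argument for this, and the use of a floor under the spectrum of a sub-sampled Hessian, appear in \cite{EM15}; see \cite{BCNN11,HXB20} for related methods. The new elements are the choice of the two distances (Lemma~\ref{lem:stage}) and the inequality that couples them (Lemma~\ref{lem:step}).

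Our lower bound uses the rotation argument of Nemirovski and Yudin \cite{NY83}. It hides a correlation by adding rare examples of large amplitude. Dagan and Feldman \cite{DF20} used such examples to match moments in a lower bound for one-round algorithms.

\section{\ALG: A Newton method with two smoothing scales}\label{sec:alg}

Replacing $\ell(s,y)$ by $\ell(Rs,y)/R$, we may work on the unit ball $\B$ with target accuracy $1/\kappa$. For later use we allow $f$ to contain an extra term $\<v_0,w\>+\frac{\lambda_0}2\|w\|^2$. The algorithm has a fine scale $\mu$ and a coarse scale $\nu\ge\mu$.

We first reduce to absolute losses. Interpolate each loss linearly on a grid of $[-1,1]$ with spacing at most $\mu$, which changes it by at most $\mu$. Up to a constant, the interpolant is a linear function with slope in $[-1,1]$ plus a nonnegative combination of the functions $|s-b|$, where $b$ runs over the grid. The coefficient of $|s-b|$ is half the jump of the slope at $b$, so the coefficients sum to at most one. Hence, up to a constant and an error of at most $\mu$,
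\[
f(w)=\E|s(w)|+\<v,w\>+\tfrac{\lambda_0}2\|w\|^2,\qquad s(w):=\<x,w\>-b\in[-2,2].
\]
Here $\|v-v_0\|\le1$, and $\E$ is the expectation over a finite set of pairs $(x,b)$, which we call \emph{terms}. Any missing probability is given to the term $(0,0)$. Scalar operations below are applied separately to each term.

For $t>0$ let $\phi_t(s)=|s|-t\log(1+|s|/t)$, so that
\[
\phi_t'(s)=\frac{s}{t+|s|},\qquad \phi_t''(s)=\frac{t}{(t+|s|)^2}.
\]
Put $\phi=\phi_\mu$ and $\psi=\phi_\nu$. The algorithm approximates the minimizer $w_*$ over $\B$ of
\[
F(w)=\E\,\phi(s(w))+\<v,w\>+\tfrac{\lambda_0+\mu}2\|w\|^2 .
\]
For a convex function $\Omega$ we write $D_\Omega(u,w)=\Omega(u)-\Omega(w)-\<\nabla\Omega(w),u-w\>$.

Stage $k$ starts from a point $w_k$ and, for each term, an estimate $r_k$ of the optimal residual $r_*=s(w_*)$. It sets $h_k=\phi'(r_k)$, $\beta_k=(3/4)^k$, $\lambda=\lambda_0+\mu+\beta_k$, and
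\begin{equation}\label{eq:weights}
\sigma=\frac\nu4\cdot\frac{\mu+|r_k|}{\nu+|r_k|},\qquad a=\frac{\mu}{16\sigma},\qquad
\Omega(w)=\E\big[aD_\psi(s(w),r_k)\big]+\frac\lambda2\|w\|^2 .
\end{equation}
Note that $\mu/4\le\sigma\le\nu/4$ and $a\le1/4$. Let $K=\lceil128\sqrt{\nu/\mu}\,\rceil$. For $s\in\reals$ and $q\in(-1,1)$, define
\begin{align}
\rho(s)&=r, &&\text{where } r+\sigma(\phi'(r)-h_k)=s,\label{eq:rho}\\
T_q(s)&=\phi'(r), &&\text{where } r+\sigma(\phi'(r)-h_k)+(K-1)\sigma(\phi'(r)-q)=s.\label{eq:T}
\end{align}
Each equation has a unique root, found by solving a quadratic. Both $\rho(s)$ and $s-\rho(s)$ are increasing and $1$-Lipschitz in $s$. Let $\Lambda$ be a primitive of $\phi'\circ\rho$. The goal of the stage is to approximate
\begin{equation}\label{eq:stage}
\bar w=\arg\min_{w\in\B}\ \E\Lambda(s(w))+\<v,w\>+\Omega(w).
\end{equation}

Algorithm~\ref{alg} does this with a dual variable $q$ for each term. We write $\|u\|_H^2=u^THu$, and $\Pi_H$ for the projection onto $\B$ in this norm. Each update of $u$ is a weighted least-squares problem over the ball. The only matrix formed is
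\[
\nabla^2\Omega(w)=\E[a\psi''(s(w))xx^T]+\lambda I=\sum_i\pi_ic_ix_ix_i^T+\lambda I,\qquad 0\le c_i\le\frac1{4\nu}.
\]
Its sub-sampled version is $|S|^{-1}\sum_{i\in S}c_ix_ix_i^T+\lambda I$, where $S$ is a fresh i.i.d.\ sample from $\pi$.

\begin{algorithm}[t]
\caption{\ALG}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $\mu,\nu,M,J$. Set $w_0=0$, $r_0=s(0)$, and $k_*=\min\{k:\beta_k\le\mu^3\}$.
\FOR{$k=0,\dots,k_*$}
\STATE Form $\sigma,a,\Omega$ by Eq.~\eqref{eq:weights}, and set $(w,q)\leftarrow(w_k,h_k)$.
\FOR{$M$ steps}
\STATE $g\leftarrow\E[T_q(s(w))\,x]+v+\nabla\Omega(w)$.
\STATE $H\leftarrow\nabla^2\Omega(w)$, or its sub-sampled version.
\STATE $\eta\leftarrow$ the largest of $\frac1K,\frac1{2K},\frac1{4K},\dots$ with $\|\Pi_H(w-\eta H^{-1}g)-w\|_H\le\nu\sqrt\lambda/50$.
\STATE Starting from $u=w$, repeat $J$ times: $u\leftarrow\Pi_H\big(u-H^{-1}[\eta g+\nabla\Omega(u)-\nabla\Omega(w)]\big)$.
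\STATE $q\leftarrow q+\eta K\,(T_q(s(u))-q)$, and $w\leftarrow u$.
\ENDFOR
\STATE $w_{k+1}\leftarrow w$, and $r_{k+1}\leftarrow\rho(s(w))$.
\ENDFOR
\STATE {\bfseries Output:} $w_{k_*+1}$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical results}\label{sec:theory}

We first say precisely what a round is. An orthogonal matrix $U$ \emph{fixes} a vector $g$ if $Ug=g$, and fixes a matrix $H$ if $UHU^T=H$.

\begin{definition}[Second-moment method]\label{def:model}
A second-moment method is a deterministic algorithm with the following access to the data. In each round it names one arbitrary vector in $\reals^p$ and submits any family of weight functions $c(x,y)$. For each $c$, with $c_i=c(x_i,y_i)$, it receives
\[
\sum_i\pi_ic_i,\qquad\sum_i\pi_ic_ix_i,\qquad\sum_i\pi_ic_ix_ix_i^T .
\]
The weights must satisfy $c(Ux,y)=c(x,y)$ for every orthogonal $U$ that fixes all vectors named so far and all answers from earlier rounds. Computation between rounds is unrestricted, and the output may be any vector.
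\end{definition}

A weight may thus depend in any way on the label, on $\|x\|$, and on the predictions of all named or returned vectors. It may also depend on $x^TAx$ when $A$ is built from earlier answers by sums, products, inverses or spectral truncation. This includes leverage scores and Lewis weights. With exact Hessians, \ALG{} is a second-moment method: it names its iterates, and its weights depend only on labels and past predictions.

Below, $c_0$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{Upper bounds}

\begin{assumption}[Normalization]\label{as:norm}
The losses are convex and $1$-Lipschitz, $\|x_i\|\le1$, $\|v_0\|\le2$ and $0\le\lambda_0\le1$.
\end{assumption}

\begin{assumption}[Hessian estimate]\label{as:hess}
At each step, $H\succeq\lambda I$ and $\frac45H\preceq\nabla^2\Omega(w)\preceq\frac54H$.
\end{assumption}

Let $h_*=\phi'(r_*)$. We measure the quality of residual estimates $r$ by
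\[
G(r)=\E\big[(\phi'(r)-h_*)(r-r_*)\big]\ge0 .
\]
In stage $k$, put $\bar s=s(\bar w)$, $\bar r=\rho(\bar s)$ and $\bar h=\phi'(\bar r)$. The weights \eqref{eq:weights} are chosen so that $G(r_k)$ dominates both the primal and the dual distance to the optimum. As a result, one stage halves $G$ up to a small additive term.

\begin{lemma}\label{lem:stage}
In every stage,
\[
G(\bar r)+\mu\|\bar w-w_*\|^2+\E\Big[aD_\psi(\bar s,r_k)+\frac\sigma2(\bar h-h_k)^2\Big]\le\frac12G(r_k)+\frac{\beta_k}4 .
\]
\end{lemma}

Within a stage we use the potential
\[
\Phi(w,q)=D_\Omega(\bar w,w)+\E\Big[\frac\sigma2(q-\bar h)^2\Big].
\]
With $g$ as in Algorithm~\ref{alg}, each step approximates the ideal update
\begin{equation}\label{eq:ideal}
w^+=\arg\min_{u\in\B}\ \eta\<g,u\>+D_\Omega(u,w),\qquad q^+=q+\eta K\,(T_q(s(w^+))-q).
\end{equation}

\begin{lemma}\label{lem:step}
Let $w\in\B$, $|q|<1$ and $0<\eta\le1/K$. If $\|w^+-w\|\le\nu$, then
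\[
\Phi(w^+,q^+)\le(1-\eta)\,\Phi(w,q)-\tfrac12D_\Omega(w^+,w).
\]
\end{lemma}

A standard primal-dual analysis would need the product $a\psi''(s)\cdot\sigma$ of the two curvatures to be of order $K^{-2}$. This holds only for $|s|=O(\nu)$. The proof shows that a term with a larger residual is harmless: either its dual variable is almost saturated, or that variable moves far enough to pay for the error.

\begin{lemma}\label{lem:newton}
Under Assumption~\ref{as:hess}, the step size of Algorithm~\ref{alg} gives $\|w^+-w\|\le\nu$. Either $\eta=1/K$, or $D_\Omega(w^+,w)\ge\lambda\nu^2/600^2$. After $J$ updates, $\|u-w^+\|\le2^{-J}\nu$.
\end{lemma}

We will show that every stage starts with $\Phi=O(\lambda)$. It then takes $O(\nu^{-2})$ damped steps and $\tO(\sqrt{\nu/\mu})$ full steps. The two counts balance at $\nu=\mu^{1/5}$.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:norm} hold, $\kappa\ge2$, and $1\le N\le\kappa^{6/5}$. With exact Hessians and the parameters of Section~\ref{sec:params}, \ALG{} returns $\hat w\in\B$ with $f(\hat w)\le\min_\B f+1/\kappa$ after
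\[
O\Big(\frac{\kappa}{\sqrt N}\log^4\kappa\Big)
\]
rounds. With sub-samples of size $|S|\ge CN\log(p\kappa/\delta)$, the same holds with probability at least $1-\delta$. In particular, a second-moment method solves Eq.~\eqref{eq:problem} in $O(\kappa^{2/5}\log^4\kappa)$ rounds.
\end{theorem}

\begin{corollary}[Parallel time]\label{cor:parallel}
Count real arithmetic operations, comparisons, square roots and evaluations of $\ell$ at unit cost. Then Eq.~\eqref{eq:problem} can be solved deterministically in depth $\kappa^{2/5}\,\mathrm{polylog}(np\kappa)$ and work $\mathrm{poly}(n,p,\kappa)$.
\end{corollary}

\subsection{Lower bounds}

The hard dataset is a chain whose coordinates can only be discovered one at a time. Let $e_0,e_1,\dots$ be the standard basis, and let $\G_j$ be the group of orthogonal matrices that fix $e_0,\dots,e_j$.

\begin{lemma}\label{lem:hard}
Let $L\ge1$ be an integer, $m=4L+4$, and $1/m\le\alpha\le1/2$. There is a finitely supported random unit vector $z$, in dimension $O(m^3)$, with the following properties.
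\begin{enumerate}
\item[(a)] If $0\le j\le L$ and $c$ is invariant under $\G_j$, then $\G_{j+1}$ fixes $\E[c(z)z]$ and $\E[c(z)zz^T]$.
\item[(b)] Some $u$ with $\|u\|\le m^{3/2}/\alpha$ satisfies $\<u,z\>\ge2$ almost surely.
\item[(c)] If $\<w,e_{L+1}\>=0$, then $\E(1-\<w,z\>)_+\ge1/(528\alpha m)$, and $\<w,z\>\le0$ with positive probability.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $R\ge2$ and $0<\e\le1/4000$. Suppose a second-moment method solves Eq.~\eqref{eq:problem} to accuracy $\e$ in $T$ rounds, on all datasets of dimension at most $C(T+1)^3$. Then
\[
T+1\ge c_0\min\big\{(\bar R/\e)^{2/5},\ \bar R^{2/3}\big\},
\]
where $\bar R=R$ for the hinge loss $(1-ys)_+$, and $\bar R=R/\log R$ for the logistic loss $\log(1+e^{-ys})$. A second-moment method that strictly separates every dataset with margin at least $\gamma$ has $T+1\ge c_0\gamma^{-2/3}$.
\end{theorem}

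Over the class of all $1$-Lipschitz convex losses, rescaling shows that the complexity depends only on $\kappa$. Taking the hinge loss with $\e=1/4000$ gives our main conclusion.

\begin{corollary}\label{cor:tight}
As $\kappa\to\infty$, the optimal worst-case number of rounds of a second-moment method for Eq.~\eqref{eq:problem} is $\Omega(\kappa^{2/5})$ and $O(\kappa^{2/5}\log^4\kappa)$.
\end{corollary}

\subsection{Setting the parameters}\label{sec:params}

\begin{itemize}
\item \emph{Fine scale:} $\mu=c_0/(\kappa\log\kappa)$, with $c_0$ small enough that $\mu\le\min\{1/12,1/\kappa\}$ and $11\mu+2\mu\log(1+2/\mu)\le1/\kappa$.
\item \emph{Coarse scale:} $\nu=1/(\mu N)$. Then $\mu^{1/5}\le\nu\le1/\mu$, and $\nu^{-2}\le K=O(\mu^{-1}N^{-1/2})$.
\item \emph{Loop lengths:} $M=\lceil CK\log(1/\mu)\rceil$ and $J=\lceil\log_2(12M\nu/\mu^{12})\rceil$.
\item \emph{Sample size:} the fastest setting uses $\tO(\kappa^{6/5})$ examples per Hessian. This is far below the $n\asymp\kappa^2$ examples that are used to reach population accuracy $\e$.
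\end{itemize}

\section{Examples}\label{sec:examples}

\subsection{Logistic regression}

For $R^{-2/3}\le\e\le1/4000$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the optimal number of rounds is $(R/\e)^{2/5}$, up to logarithms. At fixed accuracy this improves the dependence on $R$ in \cite{CJJ20} from $R^{2/3}$ to $R^{2/5}$. For $\e<R^{-2/3}$, Theorem~\ref{thm:lower} gives $\Omega((R/\log R)^{2/3})$. So at high accuracy, no second-moment method improves on the exponent of \cite{CJJ20}.

\subsection{Support vector machines}

Support vector machines are usually trained with a penalty in place of the constraint:
\begin{equation}\label{eq:svm}
\underset{w\in\reals^p}{\text{minimize}}\quad\sum_i\pi_i\,(1-y_i\<x_i,w\>)_++\frac\tau2\|w\|^2 .
\end{equation}

\begin{corollary}\label{cor:svm}
Let $\tau\e\le1/4$. A second-moment method solves Eq.~\eqref{eq:svm} to accuracy $\e$ in $O\big((\tau\e)^{-1/5}\log^4(1/(\tau\e))\big)$ rounds. The same holds for any convex $1$-Lipschitz loss. For the hinge loss and $\tau^{1/4}\le\e\le1/4000$, every second-moment method has $T+1\ge c_0(\tau\e)^{-1/5}$.
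\end{corollary}

The corresponding bounds from smoothing and from ball acceleration are $\tO((\tau\e)^{-1/2})$ and $\tO((\tau\e)^{-1/3})$.

\section{Conclusion}\label{sec:conclusion}

We determined, up to logarithms, how many rounds of weighted first and second moments are needed to train a linear predictor with a Lipschitz loss. The answer is $(R/\e)^{2/5}$.

The results have two limits. First, they count rounds. We have not optimized constants or total arithmetic, and we report no experiments. Second, the lower bound is proved within Definition~\ref{def:model}. It does not cover algorithms that name random directions, use higher moments, or inspect individual examples. In particular, it covers \ALG{} with exact Hessians but not arbitrary uses of a sub-sample.

\appendix

\section{Proofs of the upper bounds}

We repeatedly use the three-point identity
\begin{equation}\label{eq:three}
\<\nabla\Omega(u)-\nabla\Omega(w),u'-u\>=D_\Omega(u',w)-D_\Omega(u',u)-D_\Omega(u,w),
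\end{equation}
which holds for any differentiable function. For the function $\Omega$ of Eq.~\eqref{eq:weights},
\begin{equation}\label{eq:DOmega}
D_\Omega(u,w)=\E[aD_\psi(s(u),s(w))]+\tfrac\lambda2\|u-w\|^2 .
\end{equation}
The optimality condition for Eq.~\eqref{eq:stage} is
\begin{equation}\label{eq:opt}
\<\E[\bar hx]+v+\nabla\Omega(\bar w),\,u-\bar w\>\ge0\qquad\text{for all }u\in\B .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
Optimality of $w_*$ gives $\<\E[h_*x]+v+(\lambda_0+\mu)w_*,\bar w-w_*\>\ge0$. Adding Eq.~\eqref{eq:opt} with $u=w_*$, we obtain
\[
\E[(\bar h-h_*)(\bar s-r_*)]+\mu\|\bar w-w_*\|^2\le\E\big[a(\psi'(\bar s)-\psi'(r_k))(r_*-\bar s)\big]+\beta_k\<\bar w,w_*-\bar w\>.
\]
The last inner product is at most $\|\bar w\|-\|\bar w\|^2\le1/4$. By Eq.~\eqref{eq:three}, the expectation on the right is at most $\E[aD_\psi(r_*,r_k)-aD_\psi(\bar s,r_k)]$. On the left, $\bar s=\bar r+\sigma(\bar h-h_k)$, so
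\[
(\bar h-h_*)(\bar s-r_*)\ge(\bar h-h_*)(\bar r-r_*)+\tfrac\sigma2(\bar h-h_k)^2-\tfrac\sigma2(h_k-h_*)^2 .
\]
The left side of the lemma is therefore at most
\[
\E\big[aD_\psi(r_*,r_k)+\tfrac\sigma2(h_k-h_*)^2\big]+\beta_k/4 .
\]
By Lemma~\ref{lem:scalar}(a), this expectation is at most $G(r_k)/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $s=s(w)$, $s^+=s(w^+)$, $\Delta=s^+-s$, $\hat q=T_q(s)$ and $\check q=T_q(s^+)$. By hypothesis, $|\Delta|\le\nu$ for every term.

\emph{Primal variable.} Optimality of $w^+$ and Eq.~\eqref{eq:three} give
\[
\eta\<g,w^+-\bar w\>\le D_\Omega(\bar w,w)-D_\Omega(\bar w,w^+)-D_\Omega(w^+,w).
\]
By Eqs.~\eqref{eq:opt} and~\eqref{eq:three},
\begin{align*}
\<g,w^+-\bar w\>&\ge\E[(\hat q-\bar h)(s^+-\bar s)]+\<\nabla\Omega(w)-\nabla\Omega(\bar w),w^+-\bar w\>\\
&\ge\E[(\hat q-\bar h)(s^+-\bar s)]+D_\Omega(\bar w,w)-D_\Omega(w^+,w).
\end{align*}
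Hence
\begin{equation}\label{eq:primal}
D_\Omega(\bar w,w^+)\le(1-\eta)\big[D_\Omega(\bar w,w)-D_\Omega(w^+,w)\big]-\eta\,\E[(\hat q-\bar h)(s^+-\bar s)].
\end{equation}

\emph{Dual variable.} Fix a term. Define $\Psi$ on $(-1,1)$ by $\Psi'(h)=(\phi')^{-1}(h)+\sigma(h-h_k)$, and let $\Gamma(h)=\Psi(h)+\frac{(K-1)\sigma}2(h-q)^2$. Then $\Psi$ is convex and $\Gamma$ is $K\sigma$-strongly convex. Eqs.~\eqref{eq:rho} and~\eqref{eq:T} say that $\Gamma'(\check q)=s^+$, $\Gamma'(\hat q)=s$ and $\Psi'(\bar h)=\bar s$. Thus
\begin{align*}
\Gamma(\bar h)&\ge\Gamma(\check q)+s^+(\bar h-\check q)+\tfrac{K\sigma}2(\check q-\bar h)^2,\\
\Gamma(\check q)&\ge\Gamma(\hat q)+s(\check q-\hat q),\\
\Psi(\hat q)&\ge\Psi(\bar h)+\bar s(\hat q-\bar h).
\end{align*}
Summing these inequalities gives
\[
\tfrac{K\sigma}2(\check q-\bar h)^2\le\tfrac{(K-1)\sigma}2(q-\bar h)^2+(\hat q-\bar h)(s^+-\bar s)+\mathcal E,\qquad
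\mathcal E:=(\check q-\hat q)\Delta-\tfrac{(K-1)\sigma}2(\hat q-q)^2 .
\]
Since $q^+=(1-\eta K)q+\eta K\check q$, convexity of the square yields
\begin{equation}\label{eq:dual}
\tfrac\sigma2(q^+-\bar h)^2\le(1-\eta)\tfrac\sigma2(q-\bar h)^2+\eta(\hat q-\bar h)(s^+-\bar s)+\eta\mathcal E .
\end{equation}

\emph{The error term.} We claim that
\begin{equation}\label{eq:error}
\mathcal E\le\tfrac K4\,aD_\psi(s^+,s).
\end{equation}
Let $\hat r=(\phi')^{-1}(\hat q)$ and $\check r=(\phi')^{-1}(\check q)$. By Eq.~\eqref{eq:T}, $(\check r-\hat r)+K\sigma(\check q-\hat q)=\Delta$, and the two summands have the same sign. Therefore
\[
|\check r-\hat r|\le|\Delta|,\qquad|\check q-\hat q|\le\frac{|\Delta|}{K\sigma}.
\]
Also $\psi''\ge\nu/(2\nu+|s|)^2$ between $s$ and $s^+$, so
\begin{equation}\label{eq:curv}
aD_\psi(s^+,s)\ge\frac{\mu\nu\Delta^2}{32\,\sigma(2\nu+|s|)^2}.
\end{equation}
There are three cases.
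\begin{enumerate}
\item Suppose $|s|\le9\nu$. By Eq.~\eqref{eq:curv}, the right side of Eq.~\eqref{eq:error} is at least $K\mu\Delta^2/(128\cdot121\,\sigma\nu)$. Since $K^2\ge128^2\nu/\mu$, this is at least $\Delta^2/(K\sigma)\ge\mathcal E$.
\item Suppose $(K-1)\sigma|\hat q-q|\ge2\nu$. Then $\mathcal E\le\nu^2/(K\sigma)-2\nu^2/((K-1)\sigma)\le0$.
\item Suppose neither holds. Eq.~\eqref{eq:T} gives $|s-\hat r|\le2\sigma+2\nu\le5\nu/2$. So every $r$ between $\hat r$ and $\check r$ has $|r|\ge|s|-7\nu/2\ge(2\nu+|s|)/2$. Using $\phi''(r)\le\mu/r^2$, then Eq.~\eqref{eq:curv} with $\sigma\le\nu/4$,
\[
\mathcal E\le(\check q-\hat q)\Delta\le\frac{4\mu\Delta^2}{(2\nu+|s|)^2}\le32\,aD_\psi(s^+,s).
\]
This suffices because $K\ge128$.
\end{enumerate}
By Eqs.~\eqref{eq:error} and~\eqref{eq:DOmega}, $\eta\,\E\mathcal E\le\frac14D_\Omega(w^+,w)$. Add the expectation of Eq.~\eqref{eq:dual} to Eq.~\eqref{eq:primal}. The cross terms cancel, and $1-\eta-\frac14\ge\frac12$ gives the lemma.
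\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:newton}]
Put $\varrho=\nu\sqrt\lambda$ and $\mathcal N=\{u\in\B:\|u-w\|_H\le\varrho/12\}$. Every $u\in\mathcal N$ has $\|u-w\|\le\nu/12$. By Lemma~\ref{lem:scalar}(b), $\nabla^2\Omega(u)$ is within a factor $(13/12)^2$ of $\nabla^2\Omega(w)$. Hence
\[
\tfrac12H\preceq\nabla^2\Omega(u)\preceq\tfrac32H\qquad\text{on }\mathcal N .
\]
Let $\mathcal M$ be the map that updates $u$ in Algorithm~\ref{alg}. Since $\Pi_H$ is nonexpansive in $\|\cdot\|_H$, the map $\mathcal M$ is a $\frac12$-contraction on $\mathcal N$ in that norm.

Let $d(\eta)=\|\Pi_H(w-\eta H^{-1}g)-w\|_H=\|\mathcal M(w)-w\|_H$. We have $d(2\eta)\le2d(\eta)$. Indeed, let $u_1,u_2$ be the displacements for $\eta$ and $2\eta$. The projection inequalities give $(2u_1-u_2)^TH(u_2-u_1)\ge0$. Thus $2\|u_1\|_H^2+\|u_2\|_H^2\le3\|u_1\|_H\|u_2\|_H$, which implies $\|u_2\|_H\le2\|u_1\|_H$. The chosen step size therefore satisfies, with room to spare,
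\begin{equation}\label{eq:slack}
d(\eta)\le\varrho/40,\qquad\text{and}\qquad d(\eta)\ge\varrho/200\ \text{ unless }\eta=1/K .
\end{equation}

For $u\in\mathcal N$ we get $\|\mathcal M(u)-w\|_H\le\varrho/24+\varrho/40=\varrho/15$. So $\mathcal M$ maps $\mathcal N$ into itself and has a fixed point there. The fixed-point equation is the optimality condition in Eq.~\eqref{eq:ideal}, so this point is $w^+$. This proves the first and last claims.

Finally, $d(\eta)\le\|\mathcal M(w)-\mathcal M(w^+)\|_H+\|w^+-w\|_H\le\frac32\|w^+-w\|_H$. If $\eta<1/K$, it follows that $D_\Omega(w^+,w)\ge\frac14\|w^+-w\|_H^2\ge\varrho^2/600^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Suppose first that Assumption~\ref{as:hess} holds throughout, as it does for exact Hessians. Note that $\mu\le\lambda\le3$, and $\beta_k\ge\frac34\mu^3$ for $k\le k_*$. Write $s_k=s(w_k)$. We show by induction that
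\begin{equation}\label{eq:inv}
|r_k|\le2,\qquad|s_k-r_k|\le\nu,\qquad G(r_k)\le4\beta_k,\qquad\E(s_k-r_k)^2\le4\nu\beta_k .
\end{equation}
For $k=0$ we have $r_0=s_0$ and $G(r_0)\le2\|w_*\|\le2$. Assume Eq.~\eqref{eq:inv} for some $k\le k_*$. Then the right side of Lemma~\ref{lem:stage} is at most $\frac94\beta_k$.

\emph{Initial potential.} By Lemma~\ref{lem:scalar}(c), $a\le1/4$ and Eq.~\eqref{eq:inv},
\[
\E[aD_\psi(\bar s,s_k)]\le8\,\E[aD_\psi(\bar s,r_k)]+4\beta_k .
\]
Eq.~\eqref{eq:DOmega} and Lemma~\ref{lem:stage} then give $\Phi(w_k,h_k)\le2\lambda+18\beta_k+4\beta_k\le24\lambda$.

\emph{Inexact steps.} The dual variables stay in $(-1,1)$, since each update is a convex combination. We have $\|\nabla^2\Omega\|\le1/(4\nu)+3\le1/\mu$, so $D_\Omega(\bar w,\cdot)$ is $2/\mu$-Lipschitz on $\B$. Since $T_q$ is $1/(K\sigma)$-Lipschitz, using $u$ in place of $w^+$ changes $\frac\sigma2(q^+-\bar h)^2$ by at most $2\|u-w^+\|/K$. By Lemma~\ref{lem:newton} and the choice of $J$, the potential after a step exceeds $\Phi(w^+,q^+)$ by at most
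\[
\frac3\mu\,2^{-J}\nu\le\frac{\mu^{11}}{4M}.
\]

\emph{Convergence of the stage.} Summing Lemma~\ref{lem:step} over the $M$ steps gives $\frac12\sum D_\Omega(w^+,w)\le25\lambda$. By Lemma~\ref{lem:newton}, the number $M_0$ of steps with $\eta<1/K$ is at most $50\cdot600^2\nu^{-2}\le50\cdot600^2K$. Every other step contracts the potential by $1-1/K$, up to the error above. If the constant in $M$ is large enough, the final potential is at most
\[
72\,e^{-(M-M_0)/K}+\mu^{11}/4\le\mu^{11}/2 .
\]
As $\Phi(w,q)\ge\frac\mu2\|w-\bar w\|^2$, we conclude that $\|w_{k+1}-\bar w\|\le\mu^5$.

\emph{Induction step.} By Eq.~\eqref{eq:rho}, $r_{k+1}$ lies between $r_k$ and $s_{k+1}$, and $|s_{k+1}-r_{k+1}|\le2\sigma\le\nu$. Likewise $|\bar r|\le2$. This gives the first two parts of Eq.~\eqref{eq:inv}.

The function $r\mapsto(\phi'(r)-h_*)(r-r_*)$ is $5/\mu$-Lipschitz on $[-2,2]$, and $|r_{k+1}-\bar r|\le\mu^5$. Hence
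\[
G(r_{k+1})\le\tfrac94\beta_k+5\mu^4\le3\beta_k=4\beta_{k+1}.
\]
Since $s-\rho(s)$ is $1$-Lipschitz, $|s_{k+1}-r_{k+1}|\le\sigma|\bar h-h_k|+\mu^5$. Using $\sigma\le\nu/4$,
\[
\E(s_{k+1}-r_{k+1})^2\le\nu\,\E\big[\tfrac\sigma2(\bar h-h_k)^2\big]+2\mu^{10}\le3\nu\beta_k=4\nu\beta_{k+1}.
\]

\emph{Accuracy and cost.} In the last stage, Lemma~\ref{lem:stage} gives $\mu\|\bar w-w_*\|^2\le\frac94\mu^3$, so $\|\hat w-w_*\|\le2\mu$. On $\B$, the function $f$ is $4$-Lipschitz. Up to a constant, it differs from $F$ by at most $\frac32\mu+\mu\log(1+2/\mu)$. Therefore
\[
f(\hat w)-\min_\B f\le11\mu+2\mu\log(1+2/\mu)\le1/\kappa .
\]
One round computes $v$. Each step takes at most $J+1$ rounds, since choosing $\eta$ and projecting do not involve the data. The total is $O((k_*+1)MJ)=O(K\log^3(1/\mu))=O(\kappa N^{-1/2}\log^4\kappa)$.

\emph{Sub-sampling.} Condition on the past and let $A=\nabla^2\Omega(w)$. For $i\sim\pi$, the matrix $A^{-1/2}(c_ix_ix_i^T+\lambda I)A^{-1/2}$ is positive semidefinite with mean $I$. Its norm is at most $1+1/(4\nu\mu)\le2N$. By Lemma~\ref{lem:chernoff}, $\frac45A\preceq H\preceq\frac65A$ except with probability $2p\exp(-|S|/(150N))$. Together with $H\succeq\lambda I$, this implies Assumption~\ref{as:hess}. A union bound over the $(k_*+1)M$ steps finishes the proof.
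\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:parallel}]
Use exact Hessians and $N\asymp\kappa^{6/5}$. There are $O(n/\mu)$ terms, so all scalar updates and sums take logarithmic depth and polynomial work. Since $\|g\|\le8$ and $d(\eta)\le\eta\|g\|/\sqrt\lambda$, only $O(\log(1/\mu))$ step sizes are tried.

It remains to compute the projections. We have $\Pi_H(z)=(H+tI)^{-1}Hz$, where $t\in[0,\|Hz\|]$ is the least value that puts this vector in $\B$. The norm of the vector decreases in $t$, and the vector is $\|z\|/\mu$-Lipschitz in $t$. Both $\|z\|$ and $\|H\|$ are $O(1/\mu)$. So $O(\log(1/\mu))$ bisection steps give a point of $\B$ within $\mu^C$ of $\Pi_H(z)$ in $\|\cdot\|_H$, for any fixed $C$. Each linear system takes depth $O(\log^2p)$ and polynomial work \cite{Csa76}.

Errors below $\varrho/200$ preserve Eq.~\eqref{eq:slack} and keep the iterates in $\mathcal N$. They add at most $2\mu^C/\sqrt\lambda$ to $\|u-w^+\|$. For large $C$, this is absorbed by increasing $J$ by one.
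\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:svm}]
The minimizer has norm at most $1/\tau$, and $\theta_0=0$ has error at most $1/(2\tau)$. Suppose $\theta_j$ has error at most $\e_j=2^{-j}/(2\tau)$. By strong convexity, the minimizer is within $R_j=\sqrt{2\e_j/\tau}\le1/\tau$ of $\theta_j$.

Substitute $\theta_j+R_jw$ for the variable and divide the objective by $R_j$. Then Assumption~\ref{as:norm} holds with $v_0=\tau\theta_j$ and $\lambda_0=\tau R_j$. The shifted losses depend on $\<x_i,\theta_j\>$, which is allowed once $\theta_j$ is named. Theorem~\ref{thm:upper} with $\kappa=R_j/\e_{j+1}=\sqrt{8/(\tau\e_j)}$ produces $\theta_{j+1}$. The costs grow geometrically, and summing until $\e_j\le\e$ gives the upper bound.

For the lower bound, take $R=\sqrt{\e/\tau}$ in the proof of Theorem~\ref{thm:lower} below. If Eq.~\eqref{eq:fail} holds, the output has hinge loss at least $3\e$, whatever its norm. The comparator has objective value at most $\tau R^2/2=\e/2$, so the method fails. Finally, $\e\ge\tau^{1/4}$ gives $(\tau\e)^{-1/5}=(R/\e)^{2/5}\le R^{2/3}$.
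\end{proof}

\section{Proofs of the lower bounds}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Let $D=\lceil5m^2/\alpha\rceil$ and $d=m+D$. The coordinates are numbered $0,\dots,d$.

\emph{Tails.} For $1\le k\le d$ put $n_k=d-k+1$. Define a random unit vector $\xi_k$ on the coordinates $k,\dots,d$ recursively, with independent choices:
\[
\xi_k=\begin{cases}e_k&\text{with probability }1/(n_k+1),\\[2pt]
-e_k/n_k+\sqrt{1-n_k^{-2}}\ \xi_{k+1}&\text{otherwise,}\end{cases}
\]
where $\xi_{d+1}=0$. This is a uniformly chosen vertex of a regular simplex. Backward induction on $k$ gives three facts.
\begin{enumerate}
\item[(T1)] $\xi_k$ has mean zero, and covariance $I/n_k$ on its coordinates.
\item[(T2)] For $j\ge k-1$, given its coordinates up to $j$, the rest of $\xi_k$ is a fixed multiple, possibly zero, of a copy of $\xi_{j+1}$.
\item[(T3)] Its $i$-th coordinate is at least $-1/n_i$.
\end{enumerate}

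\emph{Construction.} We define a finite measure as a sum of components, and normalize it to obtain the law of $z$. A component has a level $j$, a mass, and a deterministic \emph{head} $h$. Its points are distributed as
\[
h+\sqrt{1-\|h\|^2}\ \xi_{\min\{j+2,\,m+1\}} .
\]
Put $e_i'=e_i$ for $i\le m$, and $e'_{m+1}=0$. The components are as follows.
\[
\begin{array}{llll}
\text{level}&\text{name}&\text{mass}&\text{head}\\\hline
0&\text{start}&1&-Le_0/m+\alpha e_1\\
j=1,\dots,m&\text{link}&1&e_0/m+\alpha(e'_{j+1}-e_j)\\
&\text{mask}&4\alpha^2&e_0/m+(e'_{j+1}+e_j)/2\\
&\text{spike}&\omega_j&e_0/m+e_j/2\\
&\text{counterweight}&(4\alpha^2+\omega_j/2)\,m/\alpha&e_0/m-\alpha e_j/m\\
m+1&\text{filler}&\omega_{m+1}&e_0/m
\end{array}
\]
Every head has norm less than one and is orthogonal to its tail, so all points are unit vectors.

Set $\omega_1=0$. We choose $\omega_2,\dots,\omega_{m+1}$ in order, so that $z_i^2$ integrates to $16\alpha^2$ for every $i\ge2$. For $2\le i\le m$, the required equation is
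\[
4\alpha^2+\frac{\omega_i}4+\Big(4\alpha^2+\frac{\omega_i}2\Big)\frac\alpha m+\vartheta_i=16\alpha^2,
\]
where $\vartheta_i$ is the contribution of the tails of levels $0,\dots,i-2$. All coordinates $i>m$ give the single equation
\[
\omega_{m+1}(1-m^{-2})/D+\vartheta_{m+1}=16\alpha^2,
\]
where $\vartheta_{m+1}$ is the contribution of levels $0,\dots,m$.

We check by induction that $0\le\omega_i\le48\alpha^2$ for $i\le m$. A level that satisfies this bound has mass at most $1+52\alpha^2+28\alpha m\le33\alpha m$. So the levels already constructed have total mass at most $34\alpha m^2$. Each tail has at least $D$ coordinates, so (T1) gives $\vartheta_i\le34\alpha m^2/D\le7\alpha^2$. The equation for $\omega_i$ then has a solution in $[0,48\alpha^2]$. In the same way, $0\le\omega_{m+1}\le98\alpha m^2$, using $D\le6m^2/\alpha$ and $m\ge8$. The total mass is thus
\[
Z\le132\,\alpha m^2 .
\]

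\emph{Proof of (a).} On the unit sphere, a $\G_j$-invariant function depends only on $z_0,\dots,z_j$. It suffices to split the measure into pieces on which these coordinates are constant, and for which
\begin{equation}\label{eq:flat}
\int z_i=0,\qquad\int z_iz_{i'}=0\ \ (i'\ne i),\qquad\int z_i^2\ \text{ does not depend on }i,
\end{equation}
for all $i\ge j+2$. Indeed, the first and second moments of such a piece are fixed by $\G_{j+1}$.

Split each component of level at most $j$ according to the values of $z_0,\dots,z_{j+1}$. Its head vanishes beyond coordinate $j+1$, so (T1) and (T2) give Eq.~\eqref{eq:flat}.

Let all components of level greater than $j$ form one further piece. On it, $z_0=1/m$ and $z_1=\dots=z_j=0$. By (T1), only heads contribute to means and to mixed moments. No head reaches a coordinate $i>m$. For $j+2\le i\le m$, the heads that reach coordinate $i$ have level $i-1$ or $i$, and both levels belong to the piece. The two links, the two masks, the spike and the counterweight give
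\[
\int z_i=(\alpha-\alpha)+4\alpha^2+\frac{\omega_i}2-\Big(4\alpha^2+\frac{\omega_i}2\Big)=0 .
\]
Hence $\int z_0z_i=0$ as well. The only other mixed moments involve adjacent coordinates, where the link contributes $-\alpha^2$ and the mask contributes $\alpha^2$. Finally, $\int z_i^2$ is $16\alpha^2$ minus the contribution of the levels at most $j$. By (T1), that contribution is the same for all $i\ge j+2$.

\emph{Proof of (b).} Let $u=4me_0+\alpha^{-1}\sum_{i=1}^m(m-i)e_i$. Then
\[
\|u\|^2\le16m^2+\frac{m^3}{3\alpha^2}\le\frac{m^3}{\alpha^2}.
\]
The inner product of $u$ with the head of the start component is $-4L+m-1=3$. With every other head it is at least $4-1=3$. By (T3), a tail contributes at least $-m^2/(2\alpha D)\ge-1$.

\emph{Proof of (c).} The heads of the start component and of the links $1,\dots,L$ sum to $\alpha e_{L+1}$, and their tails have mean zero. So $\<w,z\>$ integrates to zero over these $L+1$ components of unit mass. In particular, it is nonpositive at one of their points. Moreover,
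\[
\E(1-\<w,z\>)_+\ge\frac{L+1}Z=\frac m{4Z}\ge\frac1{528\alpha m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:hard} with $L=2T+1$, so that $m=8T+8$. The dataset is the law of $x=Qz$ for an orthogonal matrix $Q$, and every label is $1$.

\emph{Choice of the rotation.} We construct $Q_0=I,Q_1,\dots,Q_T$ with the following property. On the dataset $Q_tz$, the group $Q_t\G_{2t}Q_t^T$ fixes all named vectors and all answers of the first $t$ rounds.

Given $Q_t$, let $w$ be the vector named next. Choose $U\in\G_{2t}$ such that $U^TQ_t^Tw$ lies in the span of $e_0,\dots,e_{2t+1}$, and set $Q_{t+1}=Q_tU$. This applies $W=Q_tUQ_t^T$ to the data. The matrix $W$ fixes everything named or returned in the first $t$ rounds. So the weights of those rounds are invariant under $W$, and each new answer is the image under $W$ of the old one, hence equal to it. Since the method is deterministic, its first $t$ rounds and its choice of $w$ are unchanged.

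The group $Q_{t+1}\G_{2t+1}Q_{t+1}^T$ fixes $w$ and is contained in $Q_t\G_{2t}Q_t^T$. The weights of round $t+1$ are therefore invariant under it. Lemma~\ref{lem:hard}(a) gives the property for $t+1$.

Finally, rotate once more in the same way, with the output $\hat w$ in place of $w$. We obtain $Q$ such that $Q^T\hat w$ lies in the span of $e_0,\dots,e_L$. Thus Lemma~\ref{lem:hard}(c) applies to $Q^T\hat w$.

\emph{Hinge and logistic losses.} Both satisfy $\frac12(1-s)_+\le\ell(s,1)\le e^{-s}$. Take $\alpha=\min\{1/2,\ 1/(4000\e m)\}$, which is at least $1/m$. By Lemma~\ref{lem:hard}(c),
\[
f(\hat w)\ge f_0:=\frac1{1056\,\alpha m}\ge\max\Big\{3\e,\ \frac1{528m}\Big\}.
\]
We compare with $\chi Qu$, where $u$ comes from Lemma~\ref{lem:hard}(b). For the hinge loss, $\chi=1/2$ gives loss zero. For the logistic loss, $\chi=\frac12\log(1056m)$ gives loss at most $e^{-2\chi}\le f_0/2$. So the method has error greater than $\e$ whenever the comparator is feasible, which is the case if
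\begin{equation}\label{eq:fail}
\chi\max\{2m^{3/2},\ 4000\,\e m^{5/2}\}\le R .
\end{equation}
A successful method must violate Eq.~\eqref{eq:fail}. For the hinge loss this is the stated bound. For the logistic loss, either $m\ge R$ or $\chi\le C\log R$, and the stated bound follows in both cases.

\emph{Separation.} Take $\alpha=1/2$. By Lemma~\ref{lem:hard}(b), the margin is at least $2/\|u\|\ge m^{-3/2}$. By Lemma~\ref{lem:hard}(c), $\hat w$ does not strictly separate the data. A successful method therefore has $m^{-3/2}<\gamma$.
\end{proof}

\section{Auxiliary lemmas}

\begin{lemma}\label{lem:scalar}
Let $0<\mu\le\nu$, $\phi=\phi_\mu$, $\psi=\phi_\nu$, and $r,r',t\in\reals$.
\begin{enumerate}
\item[(a)] With $\sigma=\frac\nu4\cdot\frac{\mu+|r|}{\nu+|r|}$ and $a=\frac\mu{16\sigma}$,
\[
aD_\psi(r',r)+\tfrac\sigma2\big(\phi'(r)-\phi'(r')\big)^2\le\tfrac12\big(\phi'(r)-\phi'(r')\big)(r-r').
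\]
\item[(b)] $\psi''(r')\le(1+|r-r'|/\nu)^2\,\psi''(r)$.
\item[(c)] If $|r-r'|\le\nu$, then $D_\psi(t,r')\le8D_\psi(t,r)+4(r-r')^2/\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\zeta=2|rr'|/(|r|+|r'|)$ if $rr'<0$, and $\zeta=0$ otherwise. Then $0\le\zeta\le2|r'|$. A direct computation gives $\phi_\mu'(r)-\phi_\mu'(r')=S_\mu\cdot(r-r')$, where
\[
S_\mu=\frac{\mu+\zeta}{(\mu+|r|)(\mu+|r'|)},
\]
and likewise with $\nu$ in place of $\mu$. Hence
\[
\frac{S_\nu}{S_\mu}\le\frac\nu\mu\cdot\frac{\mu+|r|}{\nu+|r|}=\frac1{4a},\qquad
\sigma S_\mu\le\frac14\cdot\frac{\mu+\zeta}{\mu+|r'|}\le\frac12 .
\]
Also $D_\psi(r',r)\le D_\psi(r',r)+D_\psi(r,r')=S_\nu(r-r')^2$. So each of the two terms on the left of (a) is at most $\frac14S_\mu(r-r')^2$.

(b) This follows from $\nu+|r|\le(\nu+|r'|)(1+|r-r'|/\nu)$.

(c) Write $D_\psi(t,r)=(t-r)^2I(r)$, where $I(r)=\int_0^1(1-\theta)\,\psi''(r+\theta(t-r))\,d\theta\le1/(2\nu)$. By (b), $I(r')\le4I(r)$. Now use $(t-r')^2\le2(t-r)^2+2(r-r')^2$.
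\end{proof}

\begin{lemma}[Matrix Chernoff bound, \cite{Tro12}]\label{lem:chernoff}
Let $X_1,\dots,X_k$ be independent positive semidefinite $p\times p$ matrices with mean $I$ and norm at most $B$. For $0<t\le1$,
\[
\mathbb P\Big(\Big\|\frac1k\sum_{j=1}^kX_j-I\Big\|>t\Big)\le2p\exp\Big(-\frac{kt^2}{3B}\Big).
\]
\end{lemma}

\end{document}
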